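\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\argmin}{\mathop{{\rm arg}\min}}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{frontmatter}

\title{Limits of regularized least-square regression with Fredholm kernel: clusters, manifolds and pairwise rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fredholm kernels were designed to turn unlabeled data into a saving of labels. We study when this is possible, allowing every inner kernel, every outer kernel, every regularization parameter and unlimited unlabeled data. For two clusters in $[0,1]^d$, $d\ge2$, separated by a gap $\gamma$, the best Fredholm kernel needs $\Theta(\gamma^{-d})$ labels to reach a fixed small excess risk. That many labels suffice without any unlabeled data, whereas a graph method needs only $O(1)$. The same failure occurs under the manifold assumption. For regression functions given by a local rule from the marginal distribution we prove a dichotomy. If the rule involves only pairwise interactions, a Fredholm kernel attains the rate $O(l^{-1})$ in the number $l$ of labels, whatever the size of the model. Otherwise every Fredholm kernel needs a number of labels proportional to that size. The lower bounds extend to all data-dependent kernels of bounded degree in the sample.
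\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section1}

Que, Belkin and Wang \cite{que} proposed semi-supervised learning with a Fredholm kernel, which is assembled from the inputs by means of an ``inner'' and an ``outer'' kernel. They gave evidence that it suppresses noise in the inputs. Tao, Yuan and Song \cite{tao} bounded the excess risk of the resulting least-square algorithm, and classifiers were treated in \cite{gong}. The rate in \cite{tao} approaches $O(l^{-1})$, but it does not improve with the number of unlabeled points. It therefore leaves open the question that motivates the method: which relations between the marginal distribution and the regression function can a Fredholm kernel exploit?

The two standard relations are the cluster assumption and the manifold assumption. Under both, unlabeled data provably save labels for suitable algorithms \cite{rigollet,singh,niyogi}. In this paper we show that, in the worst case under either assumption, no Fredholm kernel saves more than a constant factor. The kernels may be nonlocal and tailored to the problem, and the outer one may be asymmetric or indefinite. We then locate the exact boundary among local rules: Fredholm regression can exploit interactions between two components of the marginal, and cannot exploit interactions among three. The lower bounds also apply to the polynomial spectral transforms of \cite{zhai}.

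Existing lower bounds do not reach this question. Those of \cite{bendavid,gopfert} concern problems in which unlabeled data help no algorithm. Dimension bounds for kernel methods \cite{kamath,hsu} use many nearly orthogonal targets under one marginal, whereas our targets span at most two dimensions for each marginal. The difficulty is that the hypothesis space moves with the marginal, and its coefficients are unbounded real numbers that depend on all the data. We overcome it by proving that $k$ disjoint parities can rarely be approximated by linear combinations of fewer than $ck$ low-degree polynomial vectors, even if the coefficients are chosen after seeing the input. The proof starts from Smolensky's idea \cite{smolensky} of lowering degrees by substituting an approximant for a parity. A blockwise form of his count is used for correlation bounds in \cite{chatt}. We combine the substitution with a projection argument of the kind used in \cite{hsu}, which lets us handle real coefficients and inexact agreement.

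Section \ref{section2} describes the algorithms, and Section \ref{section3} states the bounds. The proofs occupy Section \ref{section4}, and Section \ref{section5} concludes.

\section{Regression with Fredholm kernel}\label{section2}

Let $\mathcal X=[0,1]^d$ and let $\rho$ be a distribution on $\mathcal X\times[-M,M]$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. We observe $l\ge1$ pairs $(x_i,y_i)$ from $\rho$ and $u\geq0$ further inputs from $\rho_{\mathcal X}$, all independent. Put $N=l+u$ and $\mathcal E(f)=\int(y-f(x))^2d\rho$, and let $\pi$ truncate function values to $[-M,M]$. The worst-case excess risk of an estimator $\hat f$ on a class $\mathcal P$ is
\[
\mathcal R(\hat f,\mathcal P)=\sup_{\rho\in\mathcal P}\E\big[\mathcal E(\pi(\hat f))-\mathcal E(f_\rho)\big]
=\sup_{\rho\in\mathcal P}\E\int(\pi(\hat f)-f_\rho)^2d\rho_{\mathcal X}.
\]
Truncation never increases the risk, so our lower bounds also hold without it.

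Take a continuous outer kernel $w$ and a Mercer inner kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $L_{w,\mathbf x}f=\frac1N\sum_{i=1}^Nw(\cdot,x_i)f(x_i)$. Least-square regression with Fredholm kernel (LFK) outputs $\hat f=L_{w,\mathbf x}f_{\mathbf z}$, where
\begin{equation}\label{lfk}
f_{\mathbf z}=\argmin_{f\in\mathcal H_K}\Big\{\frac1l\sum_{s=1}^l\big(y_s-L_{w,\mathbf x}f(x_s)\big)^2+\lambda\|f\|_K^2\Big\},\qquad\lambda>0 .
\end{equation}
By the representer theorem \cite{que},
\begin{equation}\label{span}
\hat f(x)=\sum_{s=1}^l\alpha_s\hat K(x,x_s),
\end{equation}
with the Fredholm kernel
\[
\hat K(x,x')=\frac1{N^2}\sum_{i,j=1}^Nw(x,x_i)K(x_i,x_j)w(x',x_j).
\]
Here $\alpha=(\hat{\mathbf K}+l\lambda I)^{-1}(y_1,\dots,y_l)^T$, and $\hat{\mathbf K}$ is the Gram matrix of the labeled inputs.

Our lower bounds concern a larger family. For $q\ge1$, a \emph{kernel of degree $q$} is any expression
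\[
\hat K(x,x')=\sum_{i_1,\dots,i_q=1}^N\Psi_{i_1\dots i_q}(x,x';x_{i_1},\dots,x_{i_q}).
\]
The measurable functions $\Psi$ are fixed before sampling, and may depend on $l$, $u$ and $\mathcal P$. A \emph{method of degree $q$} has a list of at most $2^l$ such kernels. After seeing all the data it picks one of them and a vector $\alpha\in\mathbb R^l$, in any way, and outputs (\ref{span}). A \emph{normalized} method divides this output by $D(x)=\sum_iw_0(x,x_i)$, for one fixed function $w_0>0$. We also allow $u=\infty$, in which case the sums become integrals of bounded functions against $\rho_{\mathcal X}$.

\begin{remark}
LFK has degree $2$ for all $w$ and $K$. This remains true if the loss in (\ref{lfk}) is changed, if $\lambda$ is chosen from the data, or if the kernel widths are cross-validated over a grid of at most $2^l$ points. The normalized Fredholm kernel of \cite{que} gives a normalized method of degree $2$. Spectrally transformed kernel regression \cite{zhai} with a fixed base kernel and a polynomial transform of degree $q+1$ has degree $q$.
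\end{remark}

\section{Generalization bounds}\label{section3}

We begin with a particularly favourable form of the cluster assumption. Let $1/\gamma$ be an integer, and tile $\mathcal X$ by cubes of side $\gamma$, called pixels.

\begin{assumption}\label{cluster}
(Cluster condition) The marginal is uniform on a set $S_+\cup S_-$ of volume at least $3^{-d}$. Each of $S_+,S_-$ is a union of pixels connected through faces, the distance between them is at least $\gamma$, and $f_\rho$ is constant on each.
\end{assumption}

Denote the class of these distributions by $\mathcal C_\gamma$.

\begin{theorem}\label{theorem1}
For each $d\ge2$ there is $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\gamma\le cq^{-2}$ and $l\le cq^{-4}\gamma^{-d}$, then for all $0\le u\le\infty$ every method of degree $q$, normalized or not, satisfies
\[
\mathcal R(\hat f,\mathcal C_\gamma)\ge cM^2 .
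\]
\item[(ii)] For every $l$ and every finite $u$, including $u=0$, there are $w,K,\lambda$ for which LFK satisfies $\mathcal R(\hat f,\mathcal C_\gamma)\le4M^2\gamma^{-d}/l$.
\item[(iii)] If $u\ge\gamma^{-d}\log(l\gamma^{-d})$, there is an estimator with $\mathcal R(\hat f,\mathcal C_\gamma)\le10M^2/l$.
\end{enumerate}
\end{theorem}

Thus, at any fixed small accuracy, the best Fredholm kernel needs $\Theta(\gamma^{-d})$ labels, with or without unlabeled data. The problem itself needs $O(1)$ labels. A bound $Cl^{-\theta}$ for LFK, such as that of \cite{tao}, can hold on $\mathcal C_\gamma$ only if $C$ is at least of order $\gamma^{-d\theta}$. To learn from $O(1)$ labels, a method must have degree at least of order $\gamma^{-1/2}$.

The next condition is in the spirit of \cite{niyogi}. Recall that a set has reach at least $\gamma$ if every point at distance less than $\gamma$ from it has a unique nearest point in it.

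\begin{assumption}\label{manifold}
(Manifold condition) Here $d=3$. The marginal is the length measure of a smooth simple closed curve of length $1$ and reach at least $\gamma$. As a function of the arclength $s$, $f_\rho$ is a linear combination of $\cos2\pi s$ and $\sin2\pi s$.
\end{assumption}

Denote this class by $\mathcal M_\gamma$. A learner who knows the marginal has only two Fourier coefficients to estimate, and their empirical versions give risk at most $2M^2/l$.

\begin{theorem}\label{theorem2}
There are absolute constants $c,C>0$ with the following properties for $0<\gamma\le1$. If $l\le cq^{-2}\gamma^{-1}$, then for all $0\le u\le\infty$ every method of degree $q$, normalized or not, satisfies
\[
\mathcal R(\hat f,\mathcal M_\gamma)\ge cM^2 .
\]
A histogram that ignores the unlabeled data has risk at most $CM^2(\gamma^2+\gamma^{-1}/l)$.
\end{theorem}

To see what Fredholm kernels can exploit, consider a space made of $k$ cells. Each cell holds $r_0$ components, and each component has a state in a finite set $\Sigma$. A \emph{rule} is a tuple $\phi=(\phi_1,\dots,\phi_{r_0})$ of functions $\Sigma^{r_0}\to[-1,1]$. Fix disjoint cubes $Q_0$ and $Q_{j,i,e}$ in $\mathcal X$, for $j\le k$, $i\le r_0$ and $e\in\Sigma$.

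\begin{assumption}\label{local}
(Local rule condition) There are state vectors $v_1,\dots,v_k\in\Sigma^{r_0}$ and a number $|\theta|\le M$ with the following properties. The marginal spreads mass $1/2$ uniformly on $Q_0$, and mass $1/(2kr_0)$ uniformly on each $Q_{j,i,v_{ji}}$. The regression function equals $\theta$ on $Q_0$ and $\theta\phi_i(v_j)$ on $Q_{j,i,v_{ji}}$.
\end{assumption}

Denote this class by $\mathcal L_k(\phi)$. Enough unlabeled data reveal all the states, after which only $\theta$ is unknown. The \emph{order} of $\phi$ is the least $q$ such that each $\phi_i$, with its $i$-th argument frozen at any state, is a sum of functions of at most $q$ arguments each.

\begin{theorem}\label{theorem3}
For every rule $\phi$ there is $c_\phi>0$, independent of $k$, $l$ and $u$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\phi$ has order at most $2$, then for all $k,l$ and all sufficiently large finite $u$ there are $w,K,\lambda$ for which LFK satisfies
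\[
\mathcal R(\hat f,\mathcal L_k(\phi))\le8M^2/l .
\]
\item[(ii)] If $\phi$ has order at least $3$ and $l\le c_\phi k$, then for all $w,K,\lambda,u$ LFK satisfies
\[
\mathcal R(\hat f,\mathcal L_k(\phi))\ge c_\phi M^2 .
\]
The same holds for every unnormalized method whose degree is below the order of $\phi$.
\item[(iii)] If $\phi$ has order at least $1$, $u=0$ and $l\le k$, then every estimator satisfies $\mathcal R(\hat f,\mathcal L_k(\phi))\ge c_\phi M^2$.
\end{enumerate}
\end{theorem}

For rules of order $1$ or $2$, then, a Fredholm kernel beats every supervised learner by a factor of order $k$ in labels. From order $3$ on, it needs $\Omega(k)$ labels just as they do. There is no intermediate case. For example, ``two given neighbours are in the same state'' has order $2$, while ``three given links are all intact'' has order $3$.

\section{Error analysis}\label{section4}

We first prove an estimate for polynomials on the discrete cube and turn it into a lower bound on the risk. We then construct hard clusters and curves, and finally prove the upper bounds.

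\subsection{Estimates for parities}

Let $\sigma$ be uniform on $\{-1,1\}^{k\times r}$, with rows $\sigma_j$, called blocks. For $T\subset\{1,\dots,r\}$ write $\sigma_{j,T}=\prod_{i\in T}\sigma_{ji}$, and let $\chi_j=\prod_{i=1}^r\sigma_{ji}$. In this subsection $A(\sigma)$ is a $k\times m$ matrix, $m\ge1$, whose entries are real polynomials of degree at most $q$ in all the $kr$ bits.

\begin{lemma}\label{lemma1}
Let $r>q$. There is $\Gamma=\Gamma(q,r)>1$ such that the event
\begin{equation}\label{event}
\exists\,p\in\operatorname{range}A(\sigma):\quad0\le\chi_jp_j\le1\ \text{ for all }j,\qquad\sum_{j=1}^k\chi_jp_j\ge\frac k8
\end{equation}
has probability at most $\big(e(k+m)/m\big)^m\,\Gamma^{-k}$. If $r\ge100q^2$, one can take $\Gamma=e^{1/30}$.
\end{lemma}
{\bf Proof}: Fix $\tau\in(0,1)$ and two nonempty families $\mathcal A,\mathcal B$ of subsets of $\{1,\dots,r\}$, such that no member of $\mathcal A$ is the complement of a member of $\mathcal B$. Put
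\[
a=\sum_{T\in\mathcal A}\tau^{|T|},\qquad b=\sum_{T\in\mathcal B}\tau^{|T|+q},\qquad\Gamma=\frac{a\,(1+b/a)^{1/8}}{(1+\tau)^r}.
\]
We prove the bound with this $\Gamma$, and choose $\tau,\mathcal A,\mathcal B$ at the end.

On the event (\ref{event}) choose a witness $p=A(\sigma)\alpha(\sigma)$, and off it put $\alpha(\sigma)=0$ and $p=0$. Define vectors indexed by the disjoint union of $\mathcal A$ and $\mathcal B$:
\begin{align*}
g_j&=\Big((\tau^{|T|/2}\sigma_{j,T})_{T\in\mathcal A},\ (\tau^{(|T|+q)/2}\sigma_{j,T}\,\chi_j)_{T\in\mathcal B}\Big),\\
\tilde g_j&=\Big((\tau^{|T|/2}\sigma_{j,T})_{T\in\mathcal A},\ (\tau^{(|T|+q)/2}\sigma_{j,T}\,p_j)_{T\in\mathcal B}\Big).
\end{align*}
Let $V=g_1\otimes\dots\otimes g_k$ and $\tilde V=\tilde g_1\otimes\dots\otimes\tilde g_k$. Give an index $T\in\mathcal A$ the weight $|T|$ and an index $T\in\mathcal B$ the weight $|T|+q$. The weight of a tensor index is the sum of its $k$ weights. Let $V_n$ and $\tilde V_n$ collect the coordinates of weight $n$.

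Multiplication by $\chi_j$ replaces $T$ by its complement. By the condition on $\mathcal A$ and $\mathcal B$, the coordinates of $V_n$ are therefore $\tau^{n/2}$ times distinct multilinear monomials. Hence $\E V_nV_n^T=\tau^nI$.

Each coordinate of $\tilde V_n$ is a fixed polynomial in $(\sigma,\alpha)$, of degree at most $n$ in $\sigma$ and at most $k$ in $\alpha$, evaluated at $\alpha=\alpha(\sigma)$. Expand $\tilde V_n$ in monomials, multilinear in $\sigma$, and let $U_n$ be the span of the coefficient vectors. This space does not depend on $\sigma$, it always contains $\tilde V_n$, and
\[
\dim U_n\le\binom{k+m}{m}\sum_{i\le n}\binom{kr}{i}.
\]
If $\Pi$ is the orthogonal projection onto $\bigoplus_nU_n$, it follows that
\begin{equation}\label{upper}
\E\|\Pi V\|^2=\sum_n\tau^n\dim U_n\le\binom{k+m}{m}\frac{(1+\tau)^{kr}}{1-\tau}.
\end{equation}

On the event (\ref{event}) we have $p_j^2\le\chi_jp_j$, so
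\[
0<\|\tilde V\|^2=\prod_j(a+bp_j^2)\le\prod_j(a+b\chi_jp_j)=\langle V,\tilde V\rangle .
\]
Now $\Pi\tilde V=\tilde V$, and $1+tx\ge(1+x)^t$ for $x\ge0$ and $0\le t\le1$. Therefore, on the event,
\begin{equation}\label{lower}
\|\Pi V\|^2\ge\frac{\langle V,\tilde V\rangle^2}{\|\tilde V\|^2}\ge\langle V,\tilde V\rangle\ge a^k(1+b/a)^{k/8}.
\end{equation}
By (\ref{upper}), (\ref{lower}) and Markov's inequality, the probability $P$ of (\ref{event}) is at most $\binom{k+m}{m}(1-\tau)^{-1}\Gamma^{-k}$.

To remove the factor $(1-\tau)^{-1}$, apply this bound to the block diagonal matrix formed by $n$ independent copies of $A$. This gives $P^n\le(e(k+m)/m)^{nm}(1-\tau)^{-1}\Gamma^{-nk}$. Take $n$-th roots and let $n\to\infty$.

It remains to make $\Gamma>1$. Let $\mathcal A$ consist of all proper subsets, and let $\mathcal B=\{\emptyset\}$. Then $a=(1+\tau)^r-\tau^r$ and $b=\tau^q$. Since $r>q$, we get $\log\Gamma=\tau^q/8+O(\tau^{q+1})$, which is positive for small $\tau$.

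If $r\ge100q^2$, take instead $\mathcal A=\mathcal B=\{T:|T|<r/2\}$ and $\tau=e^{-1/q}$, so that $b/a=1/e$. The ratio $a/(1+\tau)^r$ is the probability that a binomial variable with parameters $r$ and $\tau/(1+\tau)$ is less than $r/2$. We have
\[
\frac12-\frac{\tau}{1+\tau}=\frac12\tanh\frac1{2q}\ge\frac1{5q},
\]
so by Hoeffding's inequality this probability is at least $1-e^{-8}$. Hence $\log\Gamma\ge\frac18\log(1+1/e)+\log(1-e^{-8})>1/30$. $\blacksquare$

The truncation $\pi$ can hide very large errors on a few points. The exponential bound lets us discard those points.

\begin{lemma}\label{lemma2}
Let $r>q$. There is $c_0=c_0(q,r)\in(0,1/8]$, an absolute constant when $r\ge100q^2$, with the following property. If $m\le c_0k$, then with probability at least $1-4^{-m}$ there are no $p\in\operatorname{range}A(\sigma)$ and $J\subset\{1,\dots,k\}$ such that
\[
|J|\ge(1-c_0)k,\qquad0\le\chi_jp_j\le1\ \text{ for }j\in J,\qquad\sum_{j\in J}\chi_jp_j\ge k/8 .
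\]
\end{lemma}
{\bf Proof}: There are at most $(e/c_0)^{c_0k}$ such sets $J$. For each, condition on the blocks outside $J$ and apply Lemma \ref{lemma1} to the rows in $J$. Since $(2ek/m)^m$ increases for $m\le k$, the total probability is at most
\[
(e/c_0)^{c_0k}(2e/c_0)^{c_0k}\,\Gamma^{-k/2}.
\]
If $c_0$ is small enough in terms of $\Gamma$, this is at most $4^{-c_0k}\le4^{-m}$. $\blacksquare$

\subsection{Estimate of hypothesis error}

Consider distributions $\rho^\sigma$, indexed by $\sigma\in\{-1,1\}^{k\times r}$, with noiseless labels $y=f_\sigma(x)$ and $|f_\sigma|\le M/2$. We call them a \emph{parity family} with mass $\mu>0$ and amplitude $\beta\in(0,M/2]$ if three conditions hold.
\begin{enumerate}
\item[(H1)] A draw from $\rho^\sigma_{\mathcal X}$ can be written as $\xi(\omega,\sigma)$. The law of $\omega$ does not depend on $\sigma$, and for each $\omega$ the point $\xi(\omega,\sigma)$ depends on at most one bit of $\sigma$.
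\item[(H2)] There are probability measures $\nu_1,\dots,\nu_k$ with $\rho^\sigma_{\mathcal X}\ge\frac\mu k\sum_j\nu_j$ for all $\sigma$.
\item[(H3)] For $\nu_j$-almost all $x$, we have $f_\sigma(x)=h_j(\sigma)+b_j(x)\chi_j$, where $|b_j(x)|\ge\beta$ and $h_j$ is a polynomial of degree at most $q$.
\end{enumerate}

\begin{proposition}\label{proposition1}
Suppose that $\mathcal P$ contains a parity family with $r>q$, and that $l\le c_0k/3$. Then for all $0\le u\le\infty$ every unnormalized method of degree $q$ satisfies
\[
\mathcal R(\hat f,\mathcal P)\ge c_0\mu\beta^2/16 .
\]
If all $h_j$ vanish, the same holds for normalized methods.
\end{proposition}
{\bf Proof}: Let $\sigma$ be uniform and put $x_i=\xi(\omega_i,\sigma)$. Draw independent test points $\bar x_j\sim\nu_j$, and write $b_j=b_j(\bar x_j)$. Condition on the $\omega_i$, the $\bar x_j$ and any internal randomness of the method, so that only $\sigma$ is random.

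A function of $q$ sample points depends on at most $q$ bits. So for fixed $x,x'$, the value $\hat K(x,x')$ is a polynomial of degree at most $q$ in $\sigma$. For $u=\infty$ the same follows by integrating over $q$ fresh copies of $\omega$.

Put $D\equiv1$ for an unnormalized method. In both cases $D_j=D(\bar x_j)/\E_\sigma D(\bar x_j)$ is a positive affine function of $\sigma$ with mean $1$. Thus $D_j(\sigma)+D_j(-\sigma)=2$. Consequently $0<D_j<2$, and $\sum_jD_j\ge k$ with probability at least $1/2$.

As $\sigma$ varies, each labeled input $x_s$ takes at most two values $x_s^+,x_s^-$. For each kernel on the list, let $A(\sigma)$ be the matrix with the $m=2l+1\le c_0k$ columns
\[
\Big(\frac{\hat K(\bar x_j,x_s^\pm)}{3b_j\,\E_\sigma D(\bar x_j)}\Big)_{j\le k}\quad(s\le l),\qquad\Big(\frac{h_j(\sigma)}{3b_j}\Big)_{j\le k}.
\]
Its entries have degree at most $q$. In both cases $D_jh_j=h_j$. Hence, whatever coefficients the method selects, the vector
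\[
p_j=\frac{D_j\,(\hat f(\bar x_j)-h_j)}{3b_j}
\]
lies in the range of the matrix of the selected kernel. Since $2^l4^{-m}\le1/4$, with probability at least $1/4$ we have both $\sum_jD_j\ge k$ and the conclusion of Lemma \ref{lemma2} for every kernel on the list. We work on this event.

Let $J$ be the set of $j$ with $|\pi(\hat f)(\bar x_j)-f_\sigma(\bar x_j)|\le\beta/2$. For $j\in J$ we have $|\pi(\hat f)(\bar x_j)|\le3M/4$, so no truncation occurs at $\bar x_j$. By (H3),
\[
0\le D_j/6\le\chi_jp_j\le D_j/2\le1\qquad(j\in J).
\]
If $|J|\ge(1-c_0)k$, then $\sum_{j\in J}\chi_jp_j\ge(k-2c_0k)/6\ge k/8$, contrary to Lemma \ref{lemma2}. So more than $c_0k$ test points have squared error above $\beta^2/4$. By (H2), the excess risk averaged over $\sigma$ is at least $\mu\cdot\frac14\cdot c_0\cdot\beta^2/4$. $\blacksquare$

\subsection{Parity families of clusters and curves}

\begin{proposition}\label{proposition2}
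Let $d\ge2$, let $r$ be a power of two, and let $1/\gamma\ge30r$. Then $\mathcal C_\gamma$ contains a parity family with $k\ge3^{-d-1}r^{-2}\gamma^{-d}$, $\mu=3^{-d-1}$, $\beta=M/2$ and $h_j=0$.
\end{proposition}
{\bf Proof}: \emph{Networks.} We lay out in the plane the classical series-parallel formula for parity (see \cite{jukna}). For $\epsilon\in\{-1,1\}^r$ we construct spanning subgraphs $G^+(\epsilon)$ and $G^-(\epsilon)$ of the grid $\{0,\dots,r\}\times\{1,\dots,r\}$. Both contain all vertical edges of the two end columns, and they have these properties:
\begin{enumerate}
\item[(a)] Every vertex is connected to an end column.
\item[(b)] The end columns are connected to each other in $G^\pm(\epsilon)$ if and only if $\prod_i\epsilon_i=\pm1$.
\item[(c)] Each edge whose presence depends on $\epsilon$ is present exactly when one condition $\epsilon_i=1$ or $\epsilon_i=-1$ holds. In the two graphs together, each of these $2r$ conditions governs exactly $r$ edges.
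\end{enumerate}
For $r=1$, the only edge is present in $G^\pm$ when $\epsilon=\pm1$. To double $r$, write $\epsilon=(\epsilon',\epsilon'')$. Let $[G;H]$ denote $G$ placed above $H$, with their left columns joined by an edge and likewise their right columns. Its ends are disconnected exactly when those of both $G$ and $H$ are. Let juxtaposition mean gluing along an end column, and put
\begin{align*}
G^+(\epsilon)&=[G^+(\epsilon');G^-(\epsilon'')]\ [G^-(\epsilon');G^+(\epsilon'')],\\
G^-(\epsilon)&=[G^+(\epsilon');G^+(\epsilon'')]\ [G^-(\epsilon');G^-(\epsilon'')].
\end{align*}
The ends of $[G^a(\epsilon');G^b(\epsilon'')]$ are disconnected exactly when the parities of $\epsilon'$ and $\epsilon''$ are $-a$ and $-b$. This gives (b). In each line at most one bracket is disconnected, so the middle column is connected to an end, which gives (a). Each of the four smaller graphs is used twice, which gives (c).

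\emph{A graph with two components.} Let $L$ be the largest multiple of $3r$ with $2L+3\le1/\gamma$. Then $L\ge1/(3\gamma)$. Take the vertex set
\[
\{0,\dots,L\}\times\{0,\dots,L+1\}\times\{1,\dots,L\}^{d-2},
\]
and call the second coordinate the height. Include all lattice edges within the floor (height $0$) and within the ceiling (height $L+1$).

Now fix the last $d-2$ coordinates. At each first coordinate $3ri$ put a vertical path, called a wall. It runs from height $0$ to $L$ if $i$ is even, and from height $1$ to $L+1$ if $i$ is odd. Between two consecutive walls, divide the heights $1,\dots,L$ into bands of $r$ rows. Over all values of the last $d-2$ coordinates there are $k=L^d/(3r^2)$ bands.

Fill band $j$, going from its even wall to its odd wall, with $G^+(\sigma_j)$, then a full $(r+1)\times r$ grid called room $j$, then $G^-(\sigma_j)$. Consecutive pieces share an end column, and the two outermost columns lie in the walls. By (a) and (b), the graph has exactly two components, one containing the floor and one the ceiling. Room $j$ belongs to the first if and only if $\chi_j=1$.

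\emph{Pixels.} Index the pixels by $\{0,\dots,1/\gamma-1\}^d$. Represent a vertex $v$ by the pixel $2v$, and an edge $\{v,v'\}$ by the pixel $v+v'$. The components of the floor and the ceiling become face-connected sets $S_+$ and $S_-$. If two such indices differ by at most $1$ in every coordinate, the objects they represent have a vertex in common. Hence $S_+$ and $S_-$ are at distance at least $\gamma$. Their total volume is at least $(L\gamma)^d\ge3^{-d}$. Put $f_\sigma=\pm M/2$ on $S_\pm$.

By (c), the edges governed by $\sigma_{ji}=1$ can be paired with those governed by $\sigma_{ji}=-1$. To sample from the marginal, choose uniformly among the permanent pixels and these pairs, and choose a uniform position within a pixel. If a pair was chosen, use its present member. This proves (H1). Let $\nu_j$ be uniform on the vertex pixels of room $j$. These disjoint sets have mass at least $r^2\gamma^d\ge3^{-d-1}/k$ each, and $f_\sigma=\chi_jM/2$ on the $j$-th. This proves (H2) and (H3). $\blacksquare$

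\begin{proposition}\label{proposition3}
There is an absolute $c_1>0$ such that, whenever $kr\le c_1/\gamma$, the class $\mathcal M_\gamma$ contains a parity family with $k$ blocks of $r$ bits, $\mu=c_1$, $\beta=M/4$ and $h_j=0$.
\end{proposition}
{\bf Proof}: Work in $\mathbb R\times\mathbb C$. Fix a smooth nondecreasing function $\psi$, equal to $0$ for $t\le1/4$ and to $\pi/2$ for $t\ge3/4$. For $\epsilon=\pm1$ let $\vartheta_\epsilon(t)=\psi(t)-\epsilon\psi(t-1)$. A \emph{switch} in state $\epsilon$ is the pair of strands
\[
\{(t,\pm e^{\mathrm i\vartheta_\epsilon(t)}):0\le t\le2\}.
\]
The strands exchange places if $\epsilon=-1$ and return to their places if $\epsilon=1$. Their speed at $t$ is the same in both states, since $|\vartheta_1'|=|\vartheta_{-1}'|$.

Block $j$ consists of $r$ switches in the states $\sigma_{j1},\dots,\sigma_{jr}$, then a straight stretch $\{(t,\pm1)\}$ of length $2r$, then the same $r$ switches again. Place the $k$ blocks one after another along the $t$-axis. At each end add a straight stretch whose length is the least even integer exceeding the length of a strand through all the blocks. Close the two ends by a fixed smooth cap and its mirror image, each symmetric under $(t,z)\mapsto(t,-z)$. We obtain a smooth simple closed curve. Its length $L_0$ does not depend on $\sigma$ and is at most an absolute multiple of $kr$.

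The reciprocal of the reach is the supremum of $2\operatorname{dist}(x'-x,T_x)/|x'-x|^2$ over distinct points of the curve, where $T_x$ is the tangent space \cite[Theorem 4.18]{federer}. Pairs at distance at least $1$ contribute at most $2$. Cut the straight stretches into pieces of length $2$. Closer pairs then lie in at most two consecutive pieces, and up to translation there are only finitely many such configurations, all smooth and embedded. So the reach is at least an absolute constant. After scaling by $1/L_0$ and translating, the curve lies in $\mathcal X$, and its reach is at least $\gamma$ if $c_1$ is small.

Before scaling, measure the arclength $s$ from the tip of the left cap, starting along the strand at $z=1$. Put $f_\sigma=\frac M2\sin(2\pi s/L_0)$. At position $t$ this equals $b(t)$ on that strand and $-b(t)$ on the other, where $b$ does not depend on $\sigma$. The blocks lie in the middle third of each half of the curve, so $b\ge M/4$ there.

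Every complete block makes an even number of exchanges. Hence $f_\sigma=\chi_jb(t)$ on the segment $\{(t,1)\}$ in the middle of block $j$. Let $\nu_j$ be uniform on this segment, whose mass is $2r/L_0\ge c_1/k$. This gives (H2) and (H3). Finally, a point of a switch is sampled by drawing $t$ with density proportional to the speed, together with a fair sign. It then depends only on the state of that switch, and the rest of the curve is fixed. This gives (H1). $\blacksquare$

\subsection{Estimates of sample error}

Given a partition of the support into $n$ sets, the \emph{histogram} predicts the mean label in each set, and $0$ in a set without labels. A set of mass $p$ receives a binomial number $l'$ of labels. We have
\begin{equation}\label{binomial}
\E\big[\mathbf 1\{l'\ge1\}/l'\big]\le\E\frac{2}{l'+1}\le\frac2{lp},\qquad p(1-p)^l\le\frac1l .
\end{equation}
So if $f_\rho$ varies by at most $\eta$ on each set, the expected excess risk of the histogram is at most
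\begin{equation}\label{histogram}
\eta^2+3nM^2/l .
\end{equation}

We also use the following \emph{limit principle}. The LFK prediction at a test point is $\sum_sW_sy_s$, with weights $W_s$ that depend only on the inputs and the test point. Replacing $W$ by $W'$ changes the truncated squared error by at most $4M^2\min\{1,\|W-W'\|_1\}$. So on a class with finitely many marginals, almost sure convergence of the weights implies uniform convergence of the risks. The same is true of the risks restricted to an event determined by the inputs and the test point.

For fixed $\lambda>0$, the weights are continuous functions of the values of $\hat K$. Call $\sum_{a,b}c_{ab}\mathbf 1_{E_a}(x)\mathbf 1_{E_b}(x')$, with finitely many boxes $E_a$, a \emph{step kernel}. Approximating the indicators boundedly and almost everywhere by continuous functions gives continuous kernels, which are positive semidefinite if $(c_{ab})$ is. The classes $\mathcal C_\gamma$ and $\mathcal L_k(\phi)$ have finitely many marginals, all absolutely continuous. On them, for fixed $l,u,\lambda$, any risk attained with step kernels is therefore approached with continuous ones.

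\begin{proposition}\label{proposition4}
If $\phi$ has order at most $2$, then for all $k,l$ there are step kernels $w,K$ and $\lambda>0$ such that LFK satisfies $\mathcal R(\hat f,\mathcal L_k(\phi))<8M^2/l$ for all large $u$.
\end{proposition}
{\bf Proof}: Let $\zeta_j\in\{0,1\}^{r_0|\Sigma|}$ have the entries $\mathbf 1\{v_{ji}=e\}$, and let $\zeta=(\zeta_1,\dots,\zeta_k)$, so that $\|\zeta\|^2=kr_0$. A function of at most two states is a quadratic form in $\zeta_j$. Hence there are matrices $B_{i,e}$ with
\[
\phi_i(v_j)=\zeta_j^TB_{i,e}\zeta_j\qquad\text{whenever }v_{ji}=e .
\]
Cut the cubes $Q_{j,i,e}$ into small boxes, each of mass at most $1/(4l^3)$ under every marginal. Let $\delta(x)$ be the standard basis vector indexed by the box containing $x$. For $\Lambda>0$ define features
\[
\Phi(x)=\begin{cases}\zeta/(kr_0)\ \oplus\ 0,&x\in Q_0,\\
(0,\dots,B_{i,e}\zeta_j,\dots,0)\ \oplus\ \Lambda\delta(x),&x\in Q_{j,i,e},\end{cases}
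\]
where $B_{i,e}\zeta_j$ stands in position $j$. The second summand will absorb the labels outside $Q_0$, as the spikes do in \cite{haas}.

We first realize these features by a Fredholm kernel. The entries of $\zeta$ are the numbers $2kr_0\,\rho_{\mathcal X}(Q_{j,i,e})$. So $\Phi(x)=\int F(x,x')d\rho_{\mathcal X}(x')$ for a step function $F$ with values in some $\mathbb R^H$, which does not depend on the states and is constant in $x'$ on each cube. Cut every cube into $H$ slabs of equal volume, and let $a(x')$ be the number of the slab containing $x'$. Put
\[
K(x,x')=\mathbf 1\{a(x)=a(x')\},\qquad w(x,x')=HF_{a(x')}(x,x'),
\]
both being zero off the cubes. Then $\hat K(x,x')=\langle\hat\Phi(x),\hat\Phi(x')\rangle$, where
\[
\hat\Phi_a(x)=\frac HN\sum_{i=1}^N\mathbf 1\{a(x_i)=a\}F_a(x,x_i).
\]
As $u\to\infty$, $\hat\Phi\to\Phi$ uniformly, almost surely. So LFK tends to the predictor $\langle g,\Phi(\cdot)\rangle$, where $g$ minimizes $\sum_s(y_s-\langle g,\Phi(x_s)\rangle)^2+l\lambda\|g\|^2$.

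Consider the event that $Q_0$ receives $l'\ge1$ labels and that no small box contains two of the $l+1$ labeled and test inputs. Its complement has probability at most $2^{-l}+1/(4l)\le3/(4l)$, and so contributes at most $3M^2/l$ to the risk.

On this event, each labeled input outside $Q_0$ has its own coordinate in the second summand. Minimizing over that coordinate multiplies its squared residual by $l\lambda/(l\lambda+\Lambda^2)$. If the test point lies in a small box, the coordinate of $g$ for that box is zero. As $\Lambda\to\infty$, the first summand of $g$ therefore tends to the ridge solution for the labels in $Q_0$ alone. With $\bar y$ their mean, this solution is
\[
\frac{l'\bar y}{l'+kr_0l\lambda}\,\zeta .
\]
As $\lambda\to0$, the prediction tends to $\bar y$ on $Q_0$ and to $\bar y\phi_i(v_j)$ on $Q_{j,i,v_{ji}}$. Its squared error is at most $(\bar y-\theta)^2$, which contributes at most $4M^2/l$ by (\ref{binomial}). The limit principle now gives
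\[
\limsup_{\lambda\to0}\ \limsup_{\Lambda\to\infty}\ \limsup_{u\to\infty}\ \mathcal R(\hat f,\mathcal L_k(\phi))\le7M^2/l,
\]
and the claim follows. $\blacksquare$

\subsection{Proofs of Theorems 1, 2 and 3}

{\bf Proof of Theorem 1:} For (i), let $r$ be the power of two in $[100q^2,200q^2)$. If $c$ is small, Proposition \ref{proposition2} applies and gives a parity family with $l\le c_0k/3$. Here $c_0$ is absolute, so Proposition \ref{proposition1} gives the bound.

For (ii), let $w(x,x')=K(x,x')$ be the indicator that $x$ and $x'$ lie in the same pixel. As $\lambda\to0$, LFK tends to the histogram on the pixels, whose risk is at most $3M^2\gamma^{-d}/l$ by (\ref{histogram}). Take $\lambda$ small and pass to continuous kernels.

For (iii), take the pixels that contain an unlabeled point, and use the histogram on their face-connected components. Each pixel of the support has mass at least $\gamma^d$. So the components are $S_+$ and $S_-$, except with probability at most $\gamma^{-d}e^{-u\gamma^d}\le1/l$. By (\ref{histogram}), the risk is at most $6M^2/l+4M^2/l$. $\blacksquare$

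\medskip
{\bf Proof of Theorem 2:} The lower bound follows from Propositions \ref{proposition1} and \ref{proposition3}, with $r=100q^2$ and $k=\lfloor c_1/(r\gamma)\rfloor$.

For the upper bound, use the histogram on half-open cubes of side $\gamma/4$. The curve meets $O(1/\gamma)$ of them. On a manifold of reach at least $\gamma$, points at Euclidean distance at most $\gamma/2$ are at geodesic distance at most $\gamma$ \cite[Proposition 6.3]{nsw}. Hence (\ref{histogram}) applies with $\eta=2\pi M\gamma$. $\blacksquare$

\medskip
{\bf Proof of Theorem 3:} Part (i) is Proposition \ref{proposition4}, followed by the passage to continuous kernels.

For (ii), suppose that the order exceeds $q$. Choose $i$ and $e$ such that $\phi_i$, with its $i$-th argument frozen at $e$, is not a sum of functions of at most $q$ arguments. Call this function $\varphi$. Let $R_a$ be the operator that resets argument $a$ to a fixed state, and let $\Delta_a=I-R_a$. In the expansion
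\[
\varphi=\sum_T\ \prod_{a\in T}\Delta_a\prod_{a\notin T}R_a\,\varphi ,
\]
the term indexed by $T$ depends only on the arguments in $T$. So some term with $|T|>q$ is nonzero, and some product of $q+1$ distinct operators $\Delta_a$ does not annihilate $\varphi$.

We can therefore restrict $q+1$ arguments to two states each, coded by $\pm1$, and freeze the others, so that the coefficient $\beta'$ of the full parity in $\varphi$ is nonzero. Do this in every cell, and take $\theta=M/2$. A sample point is generated by first choosing $Q_0$ or a component, so it depends on at most one bit. With $\nu_j$ uniform on $Q_{j,i,e}$, we obtain a parity family with $r=q+1$, $\mu=1/(2r_0)$ and $\beta=M|\beta'|/2$. Proposition \ref{proposition1} gives the bound, and LFK is the case $q=2$.

For (iii), choose $i$ and $v,v'\in\Sigma^{r_0}$ that agree in position $i$ and satisfy $\phi_i(v)\ne\phi_i(v')$. Give each cell the state vector $v$ or $v'$ by an independent fair coin, and take $\theta=M$ with noiseless labels. A given cell receives no sample with probability at least $1-l/(2k)\ge1/2$. On that event the data are independent of its coin. Summing over the cells, the average risk is at least $M^2(\phi_i(v)-\phi_i(v'))^2/(16r_0)$. $\blacksquare$

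\section{Conclusion}\label{section5}

Among local rules, Fredholm regression learns from a bounded number of labels exactly those of order at most two. Connectivity and arclength encode interactions of every order. For that reason no kernel of bounded degree saves more than a constant factor of labels in the worst case under the cluster or the manifold assumption. The bounds do not apply to methods that invert or diagonalize a matrix on all the inputs, such as manifold regularization \cite{belkin}.

Three questions remain open. We do not know the optimal dependence on $q$ in Theorems \ref{theorem1} and \ref{theorem2}. The kernels in Theorem \ref{theorem3}(i) are tailored to $\phi$, $k$ and $l$, and we do not know which pairwise rules standard kernels can exploit. Finally, our lower bounds allow any training loss but measure the squared error, and we have not proved them for the misclassification rate.

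\begin{thebibliography}{99}

\bibitem{belkin} M. Belkin, P. Niyogi, V. Sindhwani, Manifold regularization: a geometric framework for learning from labeled and unlabeled examples, J. Mach. Learn. Res. 7 (2006) 2399--2434.

\bibitem{bendavid} S. Ben-David, T. Lu, D. P\'al, Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning, COLT, 2008.

\bibitem{chatt} E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, E. Viola, Exponential correlation bounds for polynomials, arXiv:2609.28839, 2026.

\bibitem{federer} H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418--491.

\bibitem{gong} T. Gong, Z. Xu, H. Chen, Generalization analysis of Fredholm kernel regularized classifiers, Neural Comput. 29 (2017) 1879--1901.

\bibitem{gopfert} C. G\"opfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner, When can unlabeled data improve the learning rate?, COLT, 2019.

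\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg, I. Steinwart, Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, NeurIPS, 2023.

\bibitem{hsu} D. Hsu, Dimension lower bounds for linear approaches to function approximation, arXiv:2508.13346, 2025.

\bibitem{jukna} S. Jukna, Boolean Function Complexity: Advances and Frontiers, Springer, 2012.

\bibitem{kamath} P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, COLT, 2020.

\bibitem{niyogi} P. Niyogi, Manifold regularization and semi-supervised learning: some theoretical analyses, J. Mach. Learn. Res. 14 (2013) 1229--1250.

\bibitem{nsw} P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, Discrete Comput. Geom. 39 (2008) 419--441.

\bibitem{que} Q. Que, M. Belkin, Y. Wang, Learning with Fredholm kernels, NIPS, 2014.

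\bibitem{rigollet} P. Rigollet, Generalization error bounds in semi-supervised classification under the cluster assumption, J. Mach. Learn. Res. 8 (2007) 1369--1392.

\bibitem{singh} A. Singh, R. Nowak, X. Zhu, Unlabeled data: now it helps, now it doesn't, NIPS, 2008.

\bibitem{smolensky} R. Smolensky, Algebraic methods in the theory of lower bounds for Boolean circuit complexity, STOC, 1987.

\bibitem{tao} Y. Tao, P. Yuan, B. Song, Error analysis of regularized least-square regression with Fredholm kernel, arXiv:1611.06670, 2016.

\bibitem{zhai} R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, P. Ravikumar, Spectrally transformed kernel regression, ICLR, 2024.

\end{thebibliography}

\end{document}
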